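# A polynomial counterpart of Tyler's covariance matrix estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**—The sample covariance matrix (SCM) is explicit and quadratic in each observation. Tyler's estimator is implicit, but it is distribution-free over complex elliptically symmetric (CES) laws. We ask whether one estimator can have both qualities. For $N$ observations in dimension $m\ge2$, we determine all symmetric, linearly equivariant estimators that are quadratic in each observation. They form a finite sequence that starts with the SCM. One of them ignores the radii of the data exactly when $N\equiv1\pmod m$, and its weights are sums of products of squared determinants. For such $N$ and CES data, it agrees with Tyler's estimator up to scale. The relative error is $O_P(N^{-3/2})$ in fixed dimension, and $o_P(\sqrt{m/N})$ in Frobenius norm however $m$ varies with $N$. In fixed dimension, for independent and identically distributed (IID) data with any density, intermediate members of the sequence reproduce Student's M-estimators up to scale with error $O(1/N)$.

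**Index Terms**—Covariance matrix estimation, CES distributions, Tyler's estimator, U-statistics, mixed discriminants, high dimension

## I. INTRODUCTION

Much of classical multivariate analysis rests on the algebraic simplicity of the SCM. Tyler's estimator [2], [3] gives up this simplicity to become insensitive to the radii of the observations. Closed forms for it are known at special sample sizes, such as $N=m+1$ or four points in the real plane [4].

The usual remedy is to approximate it by an explicit matrix. Drašković and Pascal [1], [5] use the SCM of the Gaussian kernels, which have the same directions as the data and Gaussian radii. In fixed dimension, their result gives a relative Frobenius error of order $\sqrt{m/N}$. Their proof passes through a second explicit matrix, the theoretical fixed point (TFP) estimator [6], whose weights involve the true scatter matrix. Approximations of these two kinds have also been obtained in growing dimension [7]–[9]. Neither matrix can be computed from general CES data.

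This raises a question that we have not found in the literature. *Is there an observable estimator, quadratic in each observation like the SCM, that has the same shape on the data as on their Gaussian kernels? If so, how is it related to Tyler's estimator?*

We show that such an estimator exists exactly when $N=km+1$, and that it is then unique up to a constant. It is the unbiased U-statistic for $\det(C)^kC$, where $C$ is the covariance matrix. No fixed point enters its definition. Nevertheless, it reproduces Tyler's estimator with an error of smaller order than the one in [1], and it does so for every ratio $m/N$ allowed by $N=km+1$.

The closest results concern other objects. For $m=1$ our U-statistics are elementary symmetric means, studied by Halász and Székely [10] and in [11]. Permanents have been compared with Sinkhorn scaling [12], [13], and coefficients of stable polynomials with their capacity [14]. Franks and Walter [15] recover the capacity of a fixed vector from its tensor powers by a Laplace integral over a compact group, a device we borrow in fixed dimension. That argument does not cover $N\asymp m$. In growing dimension we use exact second moments, in the spirit of [16], and a rotation argument inspired by [17].

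Section II gives the background. Section III states and proves the results, Section IV works out an example, and Section V concludes.

Throughout, $N>m\ge2$ and $c=m/N$. For matrices, $\|\cdot\|$ is the operator norm, $\langle A,B\rangle=\operatorname{tr}A^HB$, and $A^\circ$ is the traceless part of $A$. On $\mathbb R^N$, $\|\cdot\|_p$ is the $\ell^p$ norm and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. We write $(n)_d=n(n-1)\cdots(n-d+1)$.

## II. BACKGROUND

### A. CES data and Gaussian kernels

A centered CES sample with scatter matrix $M=AA^H$ has the form $z_i=r_iAu_i$, where $r_i>0$ and the $u_i$ are IID uniform on the unit sphere of $\mathbb C^m$. Replacing the $r_i^2$ by independent $\mathrm{Gam}(m,1)$ variables gives the Gaussian kernels $x_i$. Their SCM is denoted $\widehat M_{SCM}$.

### B. Tyler's and Student's estimators

For $\nu\ge0$, let $\widehat M_\nu$ solve

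$$\widehat M_\nu=\frac1N\sum_{i=1}^Nw_iz_iz_i^H,\qquad w_i=\frac{m+\nu}{\nu+z_i^H\widehat M_\nu^{-1}z_i}.\tag{1}$$

This is Student's M-estimator for $\nu>0$, and Tyler's estimator $\widehat M_{FP}$ for $\nu=0$. We use three known facts.

- For nonzero data, $\widehat M_{FP}$ exists and is unique up to scale [3] if
$$\#\{i:z_i\in V\}<N\dim V/m\quad\text{for every subspace }V\text{ with }0<\dim V<m.\tag{2}$$
- For fixed $m$ and IID data with a density, $\widehat M_\nu$ converges almost surely to a positive definite limit, with the scale fixed when $\nu=0$. This follows from the weak continuity of these M-functionals [18], applied to the vectors $z_i,\mathrm iz_i\in\mathbb R^{2m}$.
- For fixed $m$ and CES data, $\widehat M_{FP}=M+O_P(N^{-1/2})$ under the normalization $\operatorname{tr}(M^{-1}\widehat M_{FP})=m$ [6].

Under that normalization, the theorem of [1] says that $\sqrt N\operatorname{vec}(\widehat M_{FP}-\widehat M_{SCM})$ is asymptotically Gaussian with covariance

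$$\frac1mM^T\otimes M+\frac{m-1}{m^2}\operatorname{vec}(M)\operatorname{vec}(M)^H.\tag{3}$$

### C. Polarization and Hoeffding decomposition

A symmetric map that is affine in each argument is determined by its values on the diagonal. We write $\mathcal D$ for the symmetric $jm$-linear form with $\mathcal D(S,\dots,S)=\det(S)^j$.

Let $X_l=I+Y_l$ be independent matrices with mean $I$, and let $F$ be affine in each $X_l$. Expand $F$ in the $Y_l$, and let $F_{[d]}$ collect the terms that contain exactly $d$ of them. Terms with different index sets are orthogonal in $L^2$. Averaging over $X_l$, written $\mathbb E_l$, amounts to setting $X_l=I$.

## III. MAIN CONTRIBUTION

Call a Hermitian-valued statistic $F(z_1,\dots,z_N)$ a *quadratic estimator* if it has three properties:

- it is symmetric in the observations;
- it is the restriction of a map that is affine in each $z_iz_i^H$;
- for every invertible $A$, $F(Az_1,\dots,Az_N)=\chi(A)\,AF(z_1,\dots,z_N)A^H$ for some $\chi(A)>0$.

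Let $Z_{\mathcal B}$ be the matrix with columns $z_l$, $l\in\mathcal B$. For an integer $0\le j\le(N-1)/m$, define

$$\widehat Q_j=\frac1N\sum_{i=1}^ND_iz_iz_i^H,\qquad D_i=\frac1{(N-1)_{jm}}\sum_{(\mathcal B_1,\dots,\mathcal B_j)}\ \prod_{r=1}^j|\det Z_{\mathcal B_r}|^2.\tag{4}$$

The sum runs over ordered families of disjoint $m$-element subsets of $\{1,\dots,N\}\setminus\{i\}$. Thus $\widehat Q_0$ is the SCM of the data. By the Cauchy–Binet formula, $D_i$ is the average of $\mathcal D(z_lz_l^H,\,l\in\mathcal A)$ over all $jm$-element sets $\mathcal A$ that avoid $i$.

**Theorem III.1 (finite samples).**

1. *The quadratic estimators are exactly the real multiples of the $\widehat Q_j$. For IID data with $\mathbb E zz^H=C$, one has $\mathbb E\widehat Q_j=\det(C)^jC$.*
2. *The shape of $\widehat Q_j$ is invariant under separate rescalings of the observations if and only if $N=jm+1$.*
3. *Let $N=km+1$, $j=k$, and let the data be nonzero. All the $D_i$ are positive if and only if (2) holds. If in addition $k=1$, then $\widehat Q_1$ is Tyler's estimator.*
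4. *For every sample and every $i$, $\ D_iz_iz_i^H/N\preceq\frac m{m+j}\widehat Q_j$.*

**Theorem III.2 (fixed dimension).** *Fix $m$ and $\nu\ge0$, and let the data be IID with a density. Put $j=\lfloor(N-1)/(m+\nu)\rfloor$ and let $N\to\infty$, along $N\equiv1\pmod m$ if $\nu=0$. There are random scalars $s_N>0$ such that*

$$\max_i|s_ND_i/w_i-1|=O(1/N)\quad\text{almost surely}.\tag{5}$$

*If $\nu=0$ and the data are CES, the bound improves to $O_P(N^{-3/2})$. In both cases the same bound holds for $\|s_N\widehat M_\nu^{-1/2}\widehat Q_j\widehat M_\nu^{-1/2}-I\|$.*

**Theorem III.3 (arbitrary dimension).** *Let the data be CES, with $\nu=0$ and $j=k$. Let $N=km+1\to\infty$, where $m\ge2$ and $k\ge1$ vary arbitrarily. There are random scalars $s_N>0$ such that*

$$\sum_{i=1}^N(s_ND_i/w_i-1)^2\longrightarrow0\quad\text{in probability},\tag{6}$$

*and*

$$\big\|s_N\widehat M_{FP}^{-1/2}\widehat Q_k\widehat M_{FP}^{-1/2}-I\big\|_F=o_P\big(\sqrt{m/N}\big).\tag{7}$$

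**Remark III.1**

- For fixed $m$, the limit law (3) holds with $\widehat Q_k$ in place of $\widehat M_{FP}$, under the same normalization. For general $N$, one may first discard at most $m-1$ observations, since this changes $\widehat M_{SCM}$ by $O_P(1/N)$.
- The sum in (6) is not divided by $N$. The statement fails for the TFP weights $m/(z_i^HM^{-1}z_i)$, although they use the true scatter matrix; see (18) below.
- For any law with a density and a covariance matrix, the mean of $\widehat Q_k$ is proportional to that covariance matrix. Yet in fixed dimension its shape converges to Tyler's functional, which is generally different.

### A. Proof of Theorem III.1

*Part 1.* The matrices $zz^H$ affinely span the Hermitian matrices. Hence $F$ has a unique multi-affine extension, which is symmetric and equivariant. Its diagonal $f$ is a polynomial of degree at most $N$ with $f(ASA^H)=\chi(A)Af(S)A^H$.

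Suppose $F\ne0$, so that $f(I)\neq0$. For unitary $A$, taking norms gives $\chi(A)=1$, and therefore $f(I)=aI$. The function $\chi$ is multiplicative and continuous, so $\chi(A)=|\det A|^{2j}$ for some real $j$. Thus $f(S)=a\det(S)^jS$ for $S\succ0$.

The $(1,1)$ entry of $f(\operatorname{diag}(1,\dots,1,t))$ is $at^j$, so $j$ is a nonnegative integer. The degree bound gives $jm+1\le N$. Finally, $\widehat Q_j$ is a quadratic estimator with diagonal $\det(S)^jS$, so $F=a\widehat Q_j$. The formula for the mean follows from multilinearity.

*Part 2.* If $N=jm+1$, then $\widehat Q_j$ is linear in each $z_iz_i^H$, which gives invariance. Suppose that $N>jm+1$ and that invariance holds. For a sample in general position, shrink $z_N$ to zero. The limit of $\widehat Q_j$ is a nonzero matrix that does not involve $z_N$. So the shape does not depend on $z_N$ and, by symmetry, is locally constant. This contradicts equivariance.

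*Part 3.* We have $D_i>0$ exactly when the other $km$ vectors split into $k$ bases. By the matroid partition theorem [19], this means that each subspace $V$ contains at most $k\dim V$ of them.

Condition (2) says that each proper $V$ contains at most $k\dim V$ of all $N$ vectors, so it implies $D_i>0$ for all $i$. If some $V$ violates (2), choose $i$ with $z_i\notin V$, or any $i$ if there is none. Then $D_i=0$.

For $k=1$, Cramer's rule shows that the vectors $\sqrt{D_i}z_i$, multiplied by suitable phases, sum to zero. The projection onto the row space of their matrix is therefore $I-\mathbf 1\mathbf 1^T/N$. Its diagonal gives $D_iz_i^H\widehat Q_1^{-1}z_i=m$, which is (1).

*Part 4.* For $i\notin\mathcal B$, Cramer's rule and the Cauchy–Schwarz inequality give

$$|\det Z_{\mathcal B}|^2z_iz_i^H\preceq m\sum_{l\in\mathcal B}|\det Z_{\mathcal B-l+i}|^2z_lz_l^H.$$

Apply this to each block of each family in (4) and sum. For fixed $l$, exchanging $l$ with $i$ is injective on families. Hence $jD_iz_iz_i^H\preceq m\sum_{l\ne i}D_lz_lz_l^H$. ∎

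### B. Proof of Theorem III.2

*An integral formula.* Let $\mathbb G=U(m)$ if $\nu>0$ and $\mathbb G=SU(m)$ if $\nu=0$. The polynomial $\int_{\mathbb G}\det(U)^{-j}(\operatorname{tr}US)^{jm}dU$ is invariant under left multiplication of $S$ by $SU(m)$, hence by $SL_m(\mathbb C)$. It is therefore a multiple of $\det(S)^j$. The factor is positive, being the multiplicity of $\det^j$ in $(\mathbb C^m)^{\otimes jm}$.

Put $y_l=\widehat M_\nu^{-1/2}z_l$. Let $v_l$ be the unit vector along $(\sqrt\nu,y_l)$, and let

$$\phi_l(U)=\frac{\nu+y_l^HUy_l}{\nu+\|y_l\|^2}=v_l^H(1\oplus U)v_l.$$

When $\prod_{l\ne i}\phi_l$ is expanded and integrated against $\det(U)^{-j}$, only the terms of degree $jm$ in $U$ survive. Polarization gives, with a positive factor independent of $i$,

$$\frac{D_i}{w_i}\ \propto\ \mathcal I_i:=\int_{\mathbb G}\det(U)^{-j}\prod_{l\ne i}\phi_l(U)\,dU.\tag{8}$$

*Localization.* Set $J_l(A)=\|(I-v_lv_l^H)(0\oplus A)v_l\|^2$ and $\bar J=N^{-1}\sum_lJ_l$. Since $1-|\phi_l(U)|^2=J_l(U-I)$, the integrand in (8) is at most $e^{1/2}\exp(-N\bar J(U-I)/2)$ in modulus.

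By the convergence of $\widehat M_\nu$ and the law of large numbers, $\bar J$ converges almost surely to a form $J$. Because the data have a density, $J(A)=0$ only for $A=0$ when $\nu>0$, and only for scalar $A$ when $\nu=0$. In the latter case the integrand is invariant under the center of $SU(m)$, since $m$ divides $N-1$.

Up to a common factor and exponentially small errors, we may therefore integrate over $U=e^{\mathrm iA}$ with $A$ in a small fixed ball. Here $A$ is Hermitian, and traceless if $\nu=0$. The form $J$ is positive definite on this space.

*Expansion.* Uniformly in $l$,

$$\log\phi_l(e^{\mathrm iA})=\mathrm i\lambda_l(A)-\tfrac12J_l(A)+\mathrm iC_l(A)+O(\|A\|^4).$$

Here $\lambda_l(A)=v_l^H(0\oplus A)v_l$, and $C_l$ is a real cubic form whose coefficients are polynomials in $v_l,\bar v_l$. Let $\bar C$ be the average of the $C_l$. Equation (1) says exactly that $\sum_l\lambda_l(A)=N\operatorname{tr}A/(m+\nu)$. The number $\theta=N/(m+\nu)-j$ is bounded.

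Substitute $A=W/\sqrt N$. The product of $\det(U)^{-j}\prod_{l=1}^N\phi_l$ and the normalized Haar density is

$$e^{-\bar J(W)/2}\Big(1+\frac{\mathrm i}{\sqrt N}\big(\theta\operatorname{tr}W+\bar C(W)\big)\Big)+O\big(N^{-1}e^{-\gamma\|W\|^2}\big)$$

for some $\gamma>0$. Also,

$$\frac1{\phi_i}=1-\frac{\mathrm i\lambda_i(W)}{\sqrt N}+\frac{J_i(W)-\lambda_i(W)^2}{2N}+O(N^{-3/2}\|W\|^3).$$

Odd terms integrate to zero. Uniformly in $i$, we obtain $\mathcal I_i\propto1+\beta_i/N+O(N^{-3/2})$ with

$$\beta_i=\mathbb E_W\Big[\tfrac12J_i(W)-\tfrac12\lambda_i(W)^2+\lambda_i(W)\big(\theta\operatorname{tr}W+\bar C(W)\big)\Big],$$

where $W$ has density proportional to $e^{-\bar J(W)/2}$. The $\beta_i$ are uniformly bounded, which proves (5).

For $\nu=0$ and CES data, invariance lets us take standard Gaussian observations. Then $\widehat M_{FP}=I+O_P(N^{-1/2})$, so $\bar J$ and $\bar C$ are within $O_P(N^{-1/2})$ of their averages under the uniform law on the sphere. With these averages substituted, $\beta_i$ is a unitarily invariant function of a unit vector, hence a constant. This gives the improved rate.

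The matrix bounds follow because $\widehat Q_j$ and $\widehat M_\nu$ are positive combinations of the same matrices $z_iz_i^H$. ∎

### C. Proof of Theorem III.3: reductions

Put $e_i=s_ND_i/w_i-1$, and let $v_i$ be the unit vector along $\widehat M_{FP}^{-1/2}z_i$. The matrix in (7) is $c\sum_ie_iv_iv_i^H$. The array $(c^2|v_i^Hv_l|^2)$ has row sums $c$, so the squared Frobenius norm is at most $c\|e\|_2^2$. Thus (6) implies (7).

The ratios $D_i/w_i$ change only by a common factor under linear maps and under separate rescalings of the data. We may therefore take $M=I$ and choose the radii freely.

Bounded $m$ is covered by Theorem III.2, and $k=1$ by Theorem III.1. By passing to subsequences, two cases remain: $m\to\infty$ with $k\ge2$ fixed, and $m,k\to\infty$. We write $n=km$ and prepare two lemmas.

**Lemma III.1.** *Let $\sum_iq_iq_i^H=I$ and $c\le1/2$. Put $P_{il}=q_i^Hq_l$, $H_{il}=|P_{il}|^2$ and $\epsilon_i=P_{ii}/c-1$. Suppose that, along a sequence,*

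$$\|\epsilon\|_2=O(1),\qquad\|\epsilon\|_4\to0,\qquad\|\Pi(H/c-cI)\Pi\|\to0.\tag{9}$$

*Then Tyler's equation for the $q_i$ has a solution with $\|w-\mathbf 1+\epsilon/(1-c)\|_2\to0$.*

*Proof:* For $\delta\perp\mathbf 1$ with $\|\delta\|_4\le1/2$, put $\Delta=\sum_l\delta_lq_lq_l^H$ and

$$f_i(\delta)=c^{-1}(1+\delta_i)\,q_i^H(I+\Delta)^{-1}q_i-1.$$

Then $f(\delta)\perp\mathbf 1$, and a zero of $f$ gives Tyler weights $\mathbf 1+\delta$.

We have $\|\Delta\|\le1/2$ and $\Delta^2\preceq\sum_l\delta_l^2q_lq_l^H$. The row sums of $H$ are the $P_{ii}$, which are eventually at most $2c$. So $H$ has norm at most $2c$ on every $\ell^p$. Expanding $(I+\Delta)^{-1}=I-\Delta+\Delta^2(I+\Delta)^{-1}$ gives

$$\|f(\delta)-\epsilon-\delta+\Pi H\delta/c\|_2\le C(\|\delta\|_4^2+\|\epsilon\|_4^2),$$

with $C$ absolute.

Let $\delta_0=-\epsilon/(1-c)$. By (9), the map $\delta\mapsto\delta-f(\delta)/(1-c)$ sends the ball $\|\delta-\delta_0\|_2\le\eta$ into the concentric ball of radius $C'\eta^2+o(1)$. For each small fixed $\eta$, Brouwer's theorem eventually gives a zero of $f$ in the first ball. ∎

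The lemma also holds with all bounds and limits taken in probability.

We use two choices of radii. In the Gaussian model, $X_l=x_lx_l^H$. In the spherical model, $X_l=mu_lu_l^H$. In both, $Y_l=X_l-I$ is centered and has covariance $\kappa$ times the identity on a space $\mathcal V$. In the first model $\kappa=1$ and $\mathcal V$ consists of all Hermitian matrices. In the second $\kappa=m/(m+1)$ and $\mathcal V$ consists of the traceless ones.

Now $D_1=\mathcal D(X_2,\dots,X_N)$ has mean $1$. Put $a_d=\mathbb E\big[((D_1)_{[d]})^2\big]$.

**Lemma III.2.** *Let $p_d(X)$ be the part of degree $d$ of $\det(I+X)^k$, and let $G$ be a standard complex Gaussian in the complexification of $\mathcal V$. Then*

$$a_d=\frac{\kappa^d\,\mathbb E|p_d(G)|^2}{(n)_d},\qquad\mathbb ED_1^2=\sum_da_d,\qquad\mathbb E\|\Pi D\|_2^2=\sum_dd\,a_d.\tag{10}$$

*Proof:* Let $t_d$ be the Hilbert–Schmidt norm of the $d$-linear form $\mathcal D(\cdot,\dots,\cdot,I,\dots,I)$ on $\mathcal V$. Then $a_d=\binom nd\kappa^dt_d^2$. Since $p_d(G)=\binom nd\mathcal D(G,\dots,G,I,\dots,I)$, Wick's formula gives $\mathbb E|p_d(G)|^2=\binom nd^2d!\,t_d^2$. This proves the first identity, and the second is orthogonality.

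For the third, symmetry gives $\mathbb ED_1D_2=\sum_d(1-d/n)a_d$, and $\mathbb E\|\Pi D\|_2^2=n(\mathbb ED_1^2-\mathbb ED_1D_2)$. ∎

### D. The case $m\to\infty$ with $k\ge2$ fixed

We use the Gaussian model. Put $S=\sum_ix_ix_i^H$ and $q_i=S^{-1/2}x_i$. The family $(q_i)$ is independent of $S$, and $P$ is a uniformly distributed projection of rank $m$.

*Tyler's weights.* Since $P_{ii}\sim\mathrm{Beta}(m,N-m)$, we have $\mathbb E\|\epsilon\|_2^2\to k-1$ and $\mathbb E\|\epsilon\|_4^4=O(1/N)$.

Let $B_{il}=|P_{il}|^2-\mathbb E|P_{il}|^2$ for $i\ne l$, and $B_{ii}=0$. The variable $|P_{12}|^2$ is stochastically dominated by $\mathrm{Beta}(1,N-2)$, so $N|P_{12}|^2$ has bounded moments of every order. Hence terms with a repeated index contribute $O(1/N)$ to $\mathbb E\operatorname{tr}B^4$.

The $4\times4$ corner of $P$ is distributed as $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$, where $W_1,W_2$ are independent Wishart matrices with $m$ and $N-m$ degrees of freedom. By the central limit theorem and the delta method, the entries $\sqrt NP_{il}$, $i<l\le4$, are asymptotically independent. Therefore $N^4\mathbb E[B_{12}B_{23}B_{34}B_{41}]\to0$, and $\mathbb E\operatorname{tr}B^4\to0$.

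Since $\max_i|P_{ii}^2-c^2|\to0$ and $\mathbb E|P_{12}|^2\to0$, condition (9) holds in probability.

*Second moments.* Here $G$ is a Ginibre matrix. The dual Cauchy identity gives $\det(I+G)^k=\sum_\mu s_\mu(1^k)s_{\mu'}(G)$, where $\mu$ has at most $k$ parts, each at most $m$.

The eigenvalue density of $G$ is proportional to $\prod_{a<b}|\zeta_a-\zeta_b|^2e^{-\sum|\zeta_a|^2}$. By the bialternant formula, the Schur functions $s_{\mu'}(G)$ are therefore orthogonal, with squared norms $\prod_{b=1}^k(m+b-1)_{\mu_b}$. Thus

$$a_d=\sum_{|\mu|=d}s_\mu(1^k)^2\,\frac{\prod_b(m+b-1)_{\mu_b}}{(km)_d}\ \longrightarrow\ k^{-d}\sum_{|\mu|=d}s_\mu(1^k)^2=k^{-d}\binom{d+k^2-1}{d}.$$

To dominate the terms, note that $(m+b-1)_{\mu_b}\le(d+1)^{k}(m)_{\mu_b}$. The ratio $\prod_b(m)_{\mu_b}/(km)_d$ is the probability of one given color sequence in $d$ draws without replacement from an urn with $m$ balls of each of $k$ colors. It is largest when the color counts are balanced, and at least $k^d/(d+1)^k$ sequences share those counts. So it is at most $(d+1)^kk^{-d}$.

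Hence $a_d$ is at most $k^{-d}$ times a fixed polynomial in $d$. With $\rho=(1-1/k)^{-k^2}$, dominated convergence gives

$$\sum_da_d\to\rho,\qquad\sum_dd\,a_d\to\rho\,\frac{k^2}{k-1}.\tag{11}$$

*Removing the Wishart factor.* We have $D_i(x)=\det(S)^kD_i(q)$, with independent factors. Put $\xi_i=D_i(q)\,\mathbb E\det(S)^k$, so that $\mathbb E\xi_i=1$.

The determinant of $S$ is a product of independent Gamma variables with shapes $N-m+1,\dots,N$. Hence

$$\frac{\mathbb E\det(S)^{2k}}{(\mathbb E\det(S)^k)^2}=\prod_{r=N-m+1}^N\ \prod_{s=0}^{k-1}\Big(1+\frac k{r+s}\Big)\longrightarrow\rho.$$

By (10) and (11), $\mathbb E\xi_1^2\to1$ and $\mathbb E\|\Pi\xi\|_2^2\to k^2/(k-1)$. In particular, the average $\bar\xi$ tends to $1$ in $L^2$.

Let $S_1=S-x_1x_1^H$. Then

$$D_1(q)=(1-P_{11})^k\,\frac{D_1(x)}{\det(S_1)^k}.$$

The last factor depends only on the vectors $S_1^{-1/2}x_l$, $l\ge2$. It is thus independent of $(S_1,x_1)$, and so of $P_{11}$. The Beta integral gives $\mathbb E[\xi_1P_{11}]=m/(N+k)$, and hence $\mathbb E\langle\Pi\xi,\epsilon\rangle=-kN/(N+k)\to-k$.

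Combining these limits,

$$\mathbb E\Big\|\Pi\xi+\frac\epsilon{1-c}\Big\|_2^2\longrightarrow\frac{k^2}{k-1}-\frac{2k^2}{k-1}+\frac{k^2}{k-1}=0.$$

With Lemma III.1, this gives $\|\xi/\bar\xi-w\|_2\to0$ in probability. Since $\min_iw_i\to1$, (6) follows.

### E. The case $m,k\to\infty$

We use the spherical model. From now on, $C$ denotes absolute constants.

Define the Hermitian matrix $K$ by $\langle K,X\rangle=\mathcal D(X_3,\dots,X_N,X)$, and put $\tau=\operatorname{tr}K$. Then $D_1=\langle K,X_2\rangle=\tau+\langle K^\circ,Y_2\rangle$ and $D_2=\langle K,X_1\rangle$. By symmetry,

$$\mathbb E\tau_{[d]}^2=\frac{n-d}n\,a_d,\qquad\kappa\,\mathbb E\|K^\circ_{[d]}\|_F^2=\frac{d+1}n\,a_{d+1}.\tag{12}$$

When all arguments equal $S$, the matrix $K$ is $m^{-1}\det(S)^kS^{-1}$. Polarize the identity $nSK=k\det(S)^kI$ and set one argument equal to $I$. This gives $K+\sum_{l\ge3}X_l\mathbb E_lK=k\tau I$.

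Let $\mathcal N$ multiply $F_{[d]}$ by $d$, and let $\mathcal RF=\sum_{l\ge3}Y_l\mathbb E_lF$, which raises the degree by one. The traceless part of the last identity is

$$(n-\mathcal N)K^\circ=-(\mathcal RK)^\circ.\tag{13}$$

**Lemma III.3.** *If $F$ is a symmetric, multi-affine, matrix-valued function of $X_3,\dots,X_N$ of pure degree $d-1$, then*

$$\mathbb E\|\mathcal RF\|_F^2\le(n-d)(m+d-2)\,\mathbb E\|F\|_F^2.\tag{14}$$

*Moreover, $a_d\le C3^{-d}$ for all $d$ whenever $m,k\ge120$.*

*Proof:* Since $\mathbb EY_l^2=(m-1)I$, the diagonal terms in $\mathbb E\|\mathcal RF\|_F^2$ add up to $(n-d)(m-1)\mathbb E\|F\|_F^2$.

For $l\ne l'$, condition on the other variables and write $\mathbb E_l(1-\mathbb E_{l'})F=A(Y_{l'})$. Extend $A$ to a complex linear map with $A(I)=0$. The cross term equals

$$\mathbb E\langle Y_lA(Y_{l'}),Y_{l'}A(Y_l)\rangle=\kappa^2\sum_{e,e'}\langle eA(e'),e'A(e)\rangle,$$

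where $e,e'$ run over any orthonormal basis of $\mathbb C^{m\times m}$. With the matrix units $e_{ab}$, the sum becomes

$$\sum_{a,b,b'}\big\langle\operatorname{row}_bA(e_{ab'}),\operatorname{row}_{b'}A(e_{ab})\big\rangle\le\sum_{a,b}\|A(e_{ab})\|_F^2.$$

So the cross term is at most $\mathbb E\|A(Y_{l'})\|_F^2$. These bounds add up to $(n-d)(d-1)\mathbb E\|F\|_F^2$, which proves (14).

Apply (14) to $K_{[d-1]}$, and use (12) and (13). For $1\le d\le10m$ this gives

$$a_{d+1}\le2\Big(\frac1{d+1}+\frac1m\Big)a_{d-1}+\frac{11}{k-10}\,a_d.$$

We have $a_0=1$ and $a_1=0$. The recursion bounds $3^da_d$ by an absolute constant for $d\le120$. For $120\le d\le10m$, it gives $3^{d+1}a_{d+1}\le\max(3^{d-1}a_{d-1},3^da_d)$.

For larger $d$, let $\zeta$ be a standard complex Gaussian scalar independent of $G$. Then (10), the inequality between arithmetic and geometric means, and $\operatorname{tr}G=0$ give

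$$\sum_d6^da_d\le\frac{\mathbb E|\det(\zeta I+\sqrt6G)|^{2k}}{n!}\le\frac{\mathbb E(|\zeta|^2+6\|G\|_F^2/m)^n}{n!}\le\mathbb Ee^{6\|G\|_F^2/m}\le\Big(1-\frac6m\Big)^{-m^2}\le2^{10m}.$$

Hence $a_d\le3^{-d}$ for $d\ge10m$. ∎

We will need to divide by the average weight $\bar D$.

**Lemma III.4.** *$1/\bar D=O_P(1)$.*

*Proof:* By (10), $\mathbb E(D_1-\bar D)^2=O(1/N)$. So it suffices to prove that $\limsup\Pr(D_1\le\eta)\to0$ as $\eta\to0$.

Fix an integer $L\ge2$, and let $V_l$ be independent uniform $m\times L$ isometries. For $\alpha$ in the unit sphere $\mathbb S$ of $\mathbb R^L$, let $f(\alpha)$ be the value of $D_1$ at $u_l=V_l\alpha$. Each $f(\alpha)$ has the law of $D_1$. The component $f_{[d]}$ is a polynomial in $\alpha$ of degree at most $2d$.

We have $\mathbb E[Y_l(\alpha')\mid V_l\alpha]=\varrho\,Y_l(\alpha)$ with $\varrho=(m(\alpha\cdot\alpha')^2-1)/(m-1)$. With the uniform probability measure on $\mathbb S$, it follows that

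$$\mathbb E\int f=1,\qquad\operatorname{Var}\int f=\sum_{d\ge1}a_d\iint\varrho^d\le C\Big(\frac1L+\frac1m\Big).$$

Let $\mathcal F_R$ be the set of $h\in L^2(\mathbb S)$ such that $\int h\ge1/2$, $\int h^2\le R$, and, for every $d$, the squared distance from $h$ to the polynomials of degree at most $2d$ is at most $R2^{-d}$. By Lemma III.3 and Markov's inequality,

$$\Pr(f\notin\mathcal F_R)\le C(1/L+1/m+1/R).$$

The set $\mathcal F_R$ is compact. Its members are nonzero, and they are real analytic because their spherical harmonic expansions decay geometrically. Their zero sets are therefore null.

The continuous functionals $\Phi_\eta(h)=\int(1-|h|/2\eta)_+$ thus decrease to zero as $\eta\downarrow0$. By Dini's theorem, the convergence is uniform on $\mathcal F_R$. Finally,

$$\Pr(D_1\le\eta)\le2\,\mathbb E\Phi_\eta(f)\le2\sup_{\mathcal F_R}\Phi_\eta+2\Pr(f\notin\mathcal F_R).$$

Let $m\to\infty$, then $\eta\to0$, then $R,L\to\infty$. ∎

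We now expand both families of weights around the same vector. Put $T=N^{-1}\sum_lX_l$, $T_{12}=N^{-1}\sum_{l\ge3}X_l$ and $g=\Pi(u_i^HTu_i)_{i\le N}$. Then $g_1-g_2=u_1^HT_{12}u_1-u_2^HT_{12}u_2$.

The vectors $\sqrt m\,u_l$ are isotropic and uniformly sub-Gaussian, and $c\to0$. Hence $\|T-I\|\to0$ in probability [20]. Choose $\eta\to0$ with $\eta\ge2c$ so that $\Omega=\{\|T-I\|\le\eta\}$ has probability tending to one. This event is contained in $\Omega_{12}=\{\|T_{12}-I\|\le2\eta\}$, which does not involve $u_1,u_2$.

For any vector $v$, and any Hermitian $A$ independent of $u_1,u_2$,

$$\|\Pi v\|_2^2=\frac1{2N}\sum_{i,l}(v_i-v_l)^2,\qquad\mathbb E(u_1^HAu_1-u_2^HAu_2)^2=\frac{2\,\mathbb E\|A^\circ\|_F^2}{m(m+1)}.\tag{15}$$

*Tyler's weights.* Let $B_{il}=|u_i^Hu_l|^2-1/m$ for $i\ne l$, and $B_{ii}=0$. Then $g=c\,\Pi B\mathbf 1$. Given $u_i$, the $B_{il}$ are independent and centered, with $L^4$ norms $O(1/m)$. Hence $\mathbb E\|g\|_4^4=O(1/N)$. By (15), $\mathbb E\|g\|_2^2\to1$.

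Take $q_i=\sqrt c\,T^{-1/2}u_i$ in Lemma III.1, and put $\gamma_i=u_i^HT_{12}^{-1}u_i$. The matrix determinant lemma gives $(1-P_{11})/(1-P_{22})=(1+c\gamma_2)/(1+c\gamma_1)$. On $\Omega_{12}$, therefore,

$$\epsilon_1-\epsilon_2=(1+O(c))(\gamma_1-\gamma_2),\qquad\|T_{12}^{-1}+T_{12}-2I\|_F\le C\eta\|T_{12}-I\|_F.$$

Since $\mathbb E\|T_{12}-I\|_F^2\le2m^2/N$, (15) gives

$$\mathbb E\big[\|\epsilon+g\|_2^2\,;\Omega\big]\le C\eta^2.\tag{16}$$

This proves the first two conditions in (9).

For the third, take $\delta\perp\mathbf 1$. On $\Omega$,

$$\delta^TH\delta\le2c^2\Big\|\sum_l\delta_lu_lu_l^H\Big\|_F^2\le2c^2(1+\|B\|)\|\delta\|_2^2.$$

As $B_{il}=\langle Y_i,Y_l\rangle/m^2$, we have $\mathbb E[B_{12}B_{23}B_{34}B_{41}]=\kappa^4(m^2-1)/m^8$. Hence

$$c^4\,\mathbb E\operatorname{tr}B^4\le m^{-2}+C/N\to0.\tag{17}$$

So (9) holds in probability. Lemma III.1 and (16) give

$$\|w-\mathbf 1-g\|_2\to0\quad\text{in probability}.\tag{18}$$

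The TFP weights are equal to $\mathbf 1$ in this model. Since $\mathbb E\|g\|_2^2\to1$ and $\mathbb E\|g\|_2^4=O(1)$, they do not satisfy (6).

*The polynomial weights.* Put $\delta_l=\tau-\mathbb E_l\tau$. Substituting $K=K^\circ+\tau I/m$ in (13) gives

$$nK^\circ+\frac{N\tau}mT_{12}^\circ=\mathcal NK^\circ-(\mathcal RK^\circ)^\circ+\Big(\sum_{l\ge3}\delta_lu_lu_l^H\Big)^\circ.$$

By (12) and Lemma III.3, the first two terms on the right have mean squared Frobenius norms $O(1/n)$ and $O(m)$. The squared norm of the third is at most $\|T_{12}\|\|\delta\|_2^2/c$, and $\mathbb E\|\delta\|_2^2\le\sum_dd\,a_d\le C$. On $\Omega_{12}$, the right side therefore has mean square $O(m+k)=o(n)$.

Since $D_1-D_2=\langle K^\circ,X_2-X_1\rangle$, (15) yields

$$\mathbb E\Big[\Big(D_1-D_2-\frac Nn\tau\,(g_1-g_2)\Big)^2;\Omega\Big]=o(1/N).$$

By (10) and (12), we also have $\mathbb E(N\tau/n-\bar D)^2=O(1/N)$. The same estimates hold for every pair $i\neq l$, with $\tau$ replaced by its analogue $\tau_{il}$. Summing over pairs,

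$$\|\Pi D-\bar Dg\|_2^2\le o_P(1)+\frac{4\|g\|_\infty^2}N\sum_{i\ne l}\Big(\frac Nn\tau_{il}-\bar D\Big)^2=o_P(1).$$

By Lemma III.4, $\|D/\bar D-\mathbf 1-g\|_2\to0$ in probability. Comparison with (18) gives (6) and completes the proof of Theorem III.3. ∎

## IV. AN EXACT EXAMPLE

In place of simulations, we give a sample on which both estimators can be computed by hand. Take $k$ copies of each canonical basis vector of $\mathbb C^m$, together with $z_N=(1,\dots,1)^T$.

After any one observation is removed, there are exactly $(k!)^m$ ordered partitions into bases, and every determinant is $\pm1$. All the $D_i$ are therefore equal. Direct substitution in (1) gives Tyler's estimator, and the two results are

$$\widehat Q_k\propto kI+z_Nz_N^H,\qquad\widehat M_{FP}\propto kI+\frac k{N-m}\,z_Nz_N^H.$$

The bound in part 4 of Theorem III.1 is attained at $z_N$. The two estimators coincide for $k=1$ and differ for every $k\ge2$.

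Their condition numbers are $1+m/k$ and $N/(N-m)$. For $k=2$ and $m\to\infty$, the first diverges while the second stays below $2$. So Theorem III.3 cannot be extended to all samples that satisfy (2).

## V. CONCLUSION

The equivariant estimators that are quadratic in each observation form a single sequence of U-statistics. It starts at the SCM and, in fixed dimension, passes asymptotically through Student's M-estimators. When $N\equiv1\pmod m$, it ends at a distribution-free polynomial. For CES data this polynomial matches Tyler's estimator, weight by weight, in every dimensional regime.

Formula (4) is a structural description, and we do not propose it as a faster algorithm than the fixed point iteration. We have not obtained a rate in (6) for growing $m$, nor a version of the Student result in growing dimension.
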